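# Last updates and minimum risk paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Serafini (2006) showed that, if path costs are computed recursively through strictly increasing arc functions, the Bellman-Ford algorithm either finds an optimal path to every reachable node or establishes that some such node has none, with $O(nm)$ function evaluations and comparisons. This paper gives a short self-contained proof. It rests on one observation about a single arc: the last update of a node reads the last update of its predecessor, made at most one round earlier. The bound on the number of rounds, the test for nonexistence and the recovery of the paths all follow from it, and no cycle is ever examined.

**Keywords:** routing, dynamic programming, Bellman-Ford algorithm, nonadditive path costs, hazardous materials.

## 1. INTRODUCTION

A shipment of hazardous material stops at its first accident. For this reason the expected accident cost of a route is obtained by composing one function for each arc, and is not a sum of arc costs. Serafini (2006) studied path costs of this kind and showed that minimum risk paths can be computed in polynomial time. This conclusion rests on his Theorem 14, which we regard as the main theorem of that paper: for arbitrary strictly increasing arc functions, the Bellman-Ford algorithm (Bellman (1958), Ford (1956)) finds the optimal paths or detects their nonexistence in time $O(nm)$.

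Let us recall the available arguments. Serafini traces a late update backward until a node repeats, composes the functions along the resulting cycle and iterates the composition. To show that the computed values are optimal he then uses a further induction, a theorem stating that optimal values satisfy Bellman's equation, and a lemma comparing them with the other solutions of that equation.

The simplest alternative we know is to adapt the textbook proof for additive costs (see Cormen et al. (2001)). The adaptation has four steps.

1. Relate the labels to the path costs.
2. Show that an optimal path with fewest arcs is simple. Here a cycle must be deleted if it does not lower the value with which it is entered, and repeated if it does. In both cases the change must be carried along the rest of the path.
3. Show that the paths can be recovered, either by a separate argument excluding cycles among the final pointers or by storing the pointers of all rounds.
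4. Observe that no update follows a round without updates.

We keep the two routine steps, 1 and 4, and replace steps 2 and 3 by one lemma on a single arc. The proof does not cut or extend cycles, compose functions along subpaths or choose an extremal path. It needs neither the optimality principle nor Bellman's equation. It covers both usual implementations of the algorithm and any order of the arcs.

Tracing updates backward is an old idea. Besides Serafini's use of it, the closest argument is that of Tarjan (1983, Chapter 7) for additive costs; see also Cherkassky and Goldberg (1999). Tarjan notes that following a pointer goes back by at most one pass. A long run therefore forces a cycle of pointers, which is shown separately to be negative. Our count of the rounds is his. The familiar remark that, without negative cycles, each round settles one more node (see Bannister and Eppstein (2011)) is a forward form of the same count. For certain systems of integer equations, Gawlitza et al. (2009) exploit the related fact that a variable still changing after $n$ rounds never settles. What we add is to trace only the *last* updates of a run that is never stopped. By strict monotonicity a last update comes from another last update, so that no node can repeat.

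Section 2 contains the proof. Section 3 applies the theorem to minimum risk paths with accident probabilities smaller than one.

## 2. THE BELLMAN-FORD ALGORITHM WITH INCREASING FUNCTIONS

Let $G=(N,E)$ be a directed graph with $n$ nodes, $m$ arcs and a source $s$. Nodes which cannot be reached from $s$ play no role, and we assume there are none. Paths start in $s$, are finite, and may repeat nodes and arcs.

Each arc $(i,j)$ carries a function $f_{ij}:\mathbb R\to\mathbb R$ which is *increasing*, meaning that $a<b$ implies $f_{ij}(a)<f_{ij}(b)$. Continuity is not assumed. The path with no arcs has a given cost $\bar V_s$. If a path $P$ ends in $i$ and has cost $V(P)$, its extension by $(i,j)$ has cost $f_{ij}(V(P))$. A path is *optimal* if its cost is minimum among the paths with the same final node. An evaluation of a function or a comparison takes unit time.

Maximum problems reduce to this setting by using $-\bar V_s$ and the functions $V\mapsto -f_{ij}(-V)$. The backward model, in which paths end in a given node, reduces to it by reversing the arcs.

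Two examples show what can be expected of an algorithm. They are not used in the proof.

**Example 1.** Let $\bar V_s=0$, $f_{s1}(V)=V+4$, $f_{12}(V)=V/2$ and $f_{21}(V)=V$. The paths to node 1 cost $4,2,1,\ldots$, so none of them is optimal, whereas $s$ has an optimal path. Hence the negative answer in Serafini's theorem must mean that *some* node has no optimal path.

Now add the arc $(s,2)$ with $f_{s2}(V)=V$. Every node acquires an optimal path, of cost 0, although the paths of cost $4,2,1,\ldots$ are still there. Thus, unlike a negative cycle, an improving cycle does not by itself prove nonexistence, and a proof which passes through one needs a further argument. ∎

**Example 2.** Let $\bar V_s=0$, let $f_{s1}$, $f_{21}$ and $f_{st}$ be the identity, and let $f_{12}(V)=V-1$ and $f_{1t}(V)=e^V$. The arc $(s,t)$ is an optimal path to $t$. However, $f_{1t}$ can be changed to the left of any finite set of points so that it remains increasing and is unbounded below. Then $t$ has no optimal path. So finitely many evaluations cannot in general decide existence for one prescribed node. ∎

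The algorithm keeps for each node $j$ a label $V_j$, initially $\infty$, and a pointer $\pi(j)$, initially undefined. We put $f_{ij}(\infty)=\infty$. Round 0 consists of the single *update* $V_s:=\bar V_s$. Each later round scans all arcs, in any order, and for the arc $(i,j)$ executes

$$\textbf{if}\quad f_{ij}(V_i)<V_j\quad\textbf{then}\quad V_j:=f_{ij}(V_i),\quad \pi(j):=i. \tag{1}$$

When the test succeeds we say that $j$ is *updated through* $(i,j)$. The source may be updated like any other node. If there are parallel arcs, the pointer also records the arc.

The value of $V_i$ read in (1) may be either the current one or the one held at the start of the round. In both implementations labels never increase. Hence, denoting by $V_j^k$ the label at the end of round $k$, we have

$$V_j^{k+1}\le f_{ij}(V_i^k)\qquad \forall (i,j)\in E,\quad k\ge 0. \tag{2}$$

The algorithm stops after round $n$. For the analysis we let it continue for ever, and the *last update* of a node, if there is one, always refers to this infinite run. The first lemma is the standard link between labels and paths.

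**Lemma 1:** *A node $j$ has an optimal path if and only if it is updated finitely many times. In this case its last update writes the optimal cost.*

Proof: Every value written in $V_j$ is the cost of a path to $j$, by induction on the updates. Every path $P$ to $j$ with $k$ arcs satisfies $V_j^k\le V(P)$, by (2) and induction on $k$. So the costs of the paths to $j$ have a least element exactly when the values written in $V_j$ have one, and the two elements coincide. Since the written values decrease strictly, a least one is the same as a last one. ∎

The second lemma is the only place in the proof where strict monotonicity is needed.

**Lemma 2:** *Let the last update of $j$ be made in round $k$ through the arc $(i,j)$. Then the value it reads was written by the last update of $i$, in round $k-1$ or $k$.*

Proof: Let $v$ be the value read, so that $V_j$ never falls below $f_{ij}(v)$. If $V_i^h<v$ for some $h$, then (2) gives $V_j^{h+1}\le f_{ij}(V_i^h)<f_{ij}(v)$, which is impossible. Hence $v$ was written by the last update of $i$. Had this happened in round $k-2$ or earlier, (2) would give $V_j^{k-1}\le f_{ij}(v)$, and the test in round $k$ would have failed. ∎

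**Theorem 3:** *If the functions $f_{ij}$ are increasing, then after round $n$, that is in time $O(nm)$, the following hold.*

*(a) For every node $j$ which has an optimal path, $V_j$ is the optimal cost, and the pointers from $j$ trace backward a simple optimal path.*

*(b) A node updated in round $n$ has no optimal path.*

*(c) If no node is updated in round $n$, every node has an optimal path.*

Proof: Let $j$ have an optimal path. By Lemma 1 it has a last update, say in round $k$. Lemma 2 leads from this update to the last update of $\pi(j)$, then to that of $\pi(\pi(j))$, and so on. Each step goes strictly back in time, so we arrive at the only update not made through an arc, namely $V_s:=\bar V_s$ in round 0.

A node has only one last update, so the nodes met are distinct and there are at most $n-1$ steps. Each step goes back by at most one round. Therefore $k\le n-1$, which proves (b).

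The labels and pointers of the nodes met are thus already final when the algorithm stops. Read forward, their last updates start from $\bar V_s$ and apply in turn the functions of a simple path to $j$. Hence this path has cost $V_j$, which is optimal by Lemma 1. This proves (a).

If round $n$ makes no update, every later round repeats the same failed tests. Then (c) follows from Lemma 1. ∎

This completes the proof of Serafini's theorem. In case (c) the algorithm has found an optimal path to every node, and otherwise it names a node which has none. Part (a) holds in both cases.

If one wants every optimal path, including ties, the same output describes them all. Call an arc $(i,j)$ *tight* if $f_{ij}(V_i)=V_j$ after round $n$.

**Corollary 4:** *If the functions $f_{ij}$ are increasing and round $n$ makes no update, a path is optimal if and only if all its arcs are tight.*

Proof: By Theorem 3 all labels are optimal costs. The path with no arcs is optimal, being the only simple path to $s$. If $P$ ends in $i$, its extension by $(i,j)$ costs

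$$f_{ij}(V(P))\ge f_{ij}(V_i)\ge V_j .$$

Equality holds throughout exactly when $P$ is optimal and $(i,j)$ is tight. The claim follows by induction on the number of arcs. ∎

## 3. PATHS OF MINIMUM EXPECTED COST

Let an accident on the arc $e$ have probability $p_e$ and cost $c_e$, and let $t$ be a destination which can be reached from every node. We now consider paths ending in $t$. The expected accident cost of $P=(e_1,\ldots,e_r)$ is

$$c(P)=\sum_{h=1}^{r}p_{e_h}\,c_{e_h}\prod_{l<h}(1-p_{e_l}).$$

**Corollary 5:** *If $0\le p_e<1$ for every arc, then $O(nm)$ arithmetic operations and comparisons suffice either to find a path of minimum expected cost from every node to $t$, or to exhibit a node from which no such path exists.*

Proof: Put $g_e(V):=p_e\,c_e+(1-p_e)\,V$. These functions are increasing, and $c(P)=g_{e_1}(g_{e_2}(\ldots g_{e_r}(0)))$. Apply Theorem 3 to the reversed graph, with source $t$ and initial value 0. ∎

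## 4. CONCLUSION

For strictly increasing arc functions, a label can be final only if the label from which it was computed is final. Since each node has at most one last update, this fact bounds the number of rounds, validates the stopping test and produces simple optimal paths, all in one argument. The analysis of cycles, which is delicate for nonadditive costs, is not needed.
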